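\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{The rate of consistency of the self-normalized Wilcoxon change-point test, uniformly over the Hermite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case probability that the self-normalized Wilcoxon test misses a level shift inside its search window. The worst case is taken over subordinated Gaussian series with Hurst parameter $H$, continuous marginal distribution, variance at most one, arbitrary Hermite rank $m$ and latent autocovariances $(1+k)^{-(2-2H)/m}$. The critical value is fixed and at least an explicit threshold, which the tabulated values exceed. For a shift of constant height the probability is $n^{-2e(1-H)+o(1)}$, where $e$ is Euler's number. We also find the exact exponent for all polynomially shrinking shifts above the local scale $n^{H-1}$. The least favourable models have rank of order $\log n$. For shifts of constant height, no test that keeps its level for Gaussian white noise of unknown variance has a superpolynomial rate. If a small fraction of outliers is allowed, no such test improves on the exponent $2e(1-H)$, and the self-normalized Wilcoxon test still attains it.
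\end{abstract}

\section{Introduction}

Suppose that we observe
\[
X_i=\mu_i+G(\xi_i),\qquad i=1,\dots,n.
\]
Here $(\xi_i)$ is a stationary sequence of standard normal variables whose autocovariance function $\rho$ varies regularly with index $-D$, and $G(\xi_i)$ is centred with a continuous distribution function $F$. Write $H_j$ for the Hermite polynomials and $J_j(x)=\E\bigl(H_j(\xi_1)1_{\{G(\xi_1)\le x\}}\bigr)$. The Hermite rank $m$ is the least $j\ge1$ for which $J_j$ does not vanish identically. If $mD<1$, the sequential empirical process has a limit with Hurst parameter $H=1-mD/2$; see Dehling and Taqqu \cite{DT}.

The hypothesis is that the $\mu_i$ are all equal. Under the alternative they jump by $\Delta$ after time $\lfloor n\tau\rfloor$. Dehling, Rooch and Taqqu \cite{DRT13} base a test on the Wilcoxon statistics
\[
W_k=\sum_{i=1}^k\sum_{j=k+1}^n\Bigl(1_{\{X_i\le X_j\}}-\frac12\Bigr).
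\]
Betken \cite{B} removes the unknown scale of these statistics by the self-normalization of Shao and Zhang \cite{SZ} and Shao \cite{S}. For every Hermite rank she proves that the resulting test is consistent against fixed $\Delta$. Under regularity conditions she also finds its limit under the hypothesis and under local alternatives, whose height is $n^{H-1}$ up to a slowly varying factor. Local power is studied further in \cite{DRT17,T}, and Betken and Wendler \cite{BW} treat general rank scores.

All of these results fix the model and let $n$ grow. They do not say how fast the probability of missing a change tends to zero, nor what can be guaranteed when $G$ and its rank are unknown. We answer these questions for the autocovariances $\rho(k)=(1+k)^{-D}$ with $mD=2-2H$. Over any bounded set of ranks the probability decays faster than every power of $n$. Over all ranks it decays polynomially, and we compute the exponent.

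For fixed $\Delta$ the exponent has a simple explanation. The condition that the rank is $m$ essentially constrains $G$ only on $[-\sqrt{2m},\sqrt{2m}]$. The variables $\xi_1,\dots,\xi_n$ share a component of variance about $n^{-D}$, which carries most of the sample out of this interval with probability about
\[
\exp\bigl(-m\,n^{(2-2H)/m}\bigr).
\]
This is largest for $m=(2-2H)\log n$, where it equals $n^{-2e(1-H)}$.

We know of no earlier result on this worst-case error. Moment bounds for partial sums at a fixed rank go back to Taqqu \cite{Ta}. Large ranks are studied by Larsson-Cohn \cite{LC}, for $L^p$ norms of Hermite polynomials, and by Moldavskaya \cite{M}, for tail constants of the limit laws. In the latter work the sample size and the threshold tend to infinity before the rank does, whereas here the rank grows with the sample size. High ranks are unstable under perturbations of the model, as Bai and Taqqu \cite{BT} point out, so our results concern guarantees and not typical behaviour.

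Our main tool is a bound for the Ornstein--Uhlenbeck semigroup on bounded functions of high Hermite rank. It is related to the heat smoothing problem of Mendel and Naor \cite{MN} on the discrete cube. The threshold $\sqrt{2m}$ is the Mhaskar--Rakhmanov--Saff number of the Gaussian weight \cite{MS}. Correcting a function so that its low moments vanish is a common device in lower bounds, see for example \cite{DKS}, and the use of outliers to make two laws coincide goes back to Huber \cite{Hu}.

\section{Main Results}

Let $R_i=\sum_{j=1}^n1_{\{X_j\le X_i\}}$ and $V_k=\sum_{i\le k}R_i-\frac kn\sum_{i\le n}R_i$. Without ties, $V_k=-W_k$. For $0<\tau_1<\tau_2<1$, the statistic of \cite{B} can be written as
\begin{equation}\label{T}
T_n=\max_{\lfloor n\tau_1\rfloor\le k\le\lfloor n\tau_2\rfloor}
\frac{|V_k|}{\Bigl\{\frac1n\sum_{t\le k}\bigl(V_t-\frac tkV_k\bigr)^2+\frac1n\sum_{t>k}\bigl(V_t-\frac{n-t}{n-k}V_k\bigr)^2\Bigr\}^{1/2}},
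\end{equation}
where a positive number divided by $0$ is $\infty$ and $0/0=0$. The self-normalized Wilcoxon test with critical value $q$ is $\phi_n^W=1_{\{T_n>q\}}$.

Throughout, $H\in(\frac12,1)$ and $\tau\in[\tau_1,\tau_2]$ are fixed. By a \emph{model} we mean a measurable function $G$ for which $G(\xi_1)$ has mean zero, finite variance and a continuous distribution function, together with the autocovariances
\begin{equation}\label{rho}
\rho(k)=(1+k)^{-D},\qquad D=\frac{2-2H}{m},
\end{equation}
where $m$ is the Hermite rank. Thus all models have Hurst parameter $H$. The alternative of height $\Delta>0$ is
\[
X_i=G(\xi_i)+\Delta1_{\{i>\lfloor n\tau\rfloor\}} .
\]
For a test $\phi_n:\mathbb R^n\to[0,1]$ and $\varepsilon\ge0$ we define the worst-case error
\[
\beta_n(\phi_n,\Delta,\varepsilon)=\sup\E\bigl(1-\phi_n(\tilde X)\bigr).
\]
The supremum runs over all models with $\Var G(\xi_1)\le1$ and over all rules, possibly randomized, that produce $\tilde X$ from $X=(X_1,\dots,X_n)$ by altering at most $\varepsilon n$ coordinates. For $\varepsilon=0$ there are no outliers.

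The exponent in our first theorem is given by
\[
\gamma(\kappa)=\sup_{0<u<1}(u-\kappa)\,p(u),\qquad p(u)=1+\frac2u(1-u)^{1-1/u},\qquad 0\le\kappa<1 .
\]
We have $p(u)>3$ and $p(u)\to3$ as $u\to1$. Hence $\gamma(\kappa)\ge3(1-\kappa)$, and the ratio of the two sides tends to one as $\kappa\to1$. Moreover, $up(u)\le u+2e^{1-u/2}\le2e$ and $up(u)\to2e$ as $u\to0$, so that
\[
\gamma(0)=2e .
\]

\begin{theorem}\label{th1}
Let $\Delta>0$, $0\le\kappa<1$ and $\Delta_n=\Delta n^{-\kappa(1-H)}$. If $q\ge\sqrt{3/\tau_1}$, then
\[
\beta_n(\phi_n^W,\Delta_n,0)=n^{-(1-H)\gamma(\kappa)+o(1)} .
\]
The upper bound holds for every $q>0$. For $\kappa>0$, the lower bound remains true if the marginal distribution is prescribed to be any centred law with variance at most one and a bounded density.
\end{theorem}

The case $\kappa=0$ is the fixed alternative of \cite[Theorem 2]{B}, and $\kappa=1$ corresponds to the local alternatives of \cite[Theorem 3]{B}. For the usual choice $\tau_1=0.15$, the condition on $q$ holds if $q\ge4.48$. The critical values in \cite[Table 1]{B} all exceed $6$.

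The next theorem shows how little can be gained against fixed alternatives by using another test. We only require of the competitors that, for some $\alpha<1$ and all large $n$,
\begin{equation}\label{level}
\E\phi_n(Z_1,\dots,Z_n)\le\alpha\quad\text{for independent $Z_i\sim\mathcal N(0,\sigma^2)$ and every $\sigma>0$.}
\end{equation}
As we check after Lemma \ref{purify}, every test of level $\alpha$ over all models satisfies \eqref{level}. So does $\phi_n^W$, for any given $\alpha>0$, once $q$ is large. Indeed, for independent data $\sqrt{12}\,n^{-3/2}V_{\lfloor n\cdot\rfloor}$ is distribution-free and converges to a Brownian bridge \cite{HS}, so that $T_n$ is tight.

\begin{theorem}\label{th2}
Let $\Delta>0$ be fixed and let $(\phi_n)$ be any sequence of tests satisfying \eqref{level}.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ we have $\beta_n(\phi_n,\Delta,\varepsilon)\ge n^{-2e(1-H)-o(1)}$.
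\item[(b)] For all large $n$ we have $\beta_n(\phi_n,\Delta,0)\ge n^{-18}$.
\item[(c)] For every $q>0$ there is $\varepsilon_0>0$ such that $\beta_n(\phi_n^W,\Delta,\varepsilon_0)\le n^{-2e(1-H)+o(1)}$.
\end{enumerate}
\end{theorem}

Thus, in the presence of a small fraction of outliers, the self-normalized Wilcoxon test has the minimax error exponent, even among tests that know $H$, $\tau$ and $\Delta$. Without outliers we do not determine the best exponent over all tests. The number $18$ has not been optimized.

The proofs also give the worst-case deviations of the sequential empirical process. Put
\[
\Gamma_n=\max_{k\le n}\sup_{x\in\mathbb R}\Bigl|\sum_{i\le k}\bigl(1_{\{G(\xi_i)\le x\}}-F(x)\bigr)\Bigr| .
\]

\begin{corollary}\label{cor}
With suprema taken over all models,
\[
\sup P\bigl(\Gamma_n>n^{1-\kappa(1-H)}\bigr)=n^{-(1-H)\gamma(\kappa)+o(1)},\qquad 0<\kappa<1 .
\]
For $p\ge1$, the bound $\sup\|\Gamma_n\|_p\le n^{H+o(1)}$ holds if and only if $p\le3$.
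\end{corollary}

\section{Proofs}

We abbreviate
\[
b=2-2H,\qquad \ell=\log n .
\]
Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, but not on $n$, $m$ or $G$. The symbol $\asymp$ means that a ratio lies between two such constants. The variable $N$ is standard normal with density $\varphi$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Let $h_j=H_j/\sqrt{j!}$ and $\langle f,g\rangle=\int fg\,dx$. The Hermite functions
\[
\psi_j(x)=\pi^{-1/4}h_j(\sqrt2x)e^{-x^2/2}
\]
form an orthonormal basis of $L^2(dx)$. They satisfy $|\psi_j|\le1$ \cite{I}, and $\psi_j>0$ on $[\sqrt{2j+1},\infty)$ \cite{Sz}. Since $\int x^2\psi_j^2\,dx=j+\frac12$, the Cauchy--Schwarz inequality gives $\int|\psi_j|\,dx\le C(j+1)^{1/4}$.

Each $\psi_j$ is $\varphi$ times a polynomial of degree $j$. Hence, for bounded $g$,
\begin{equation}\label{orth}
\E\bigl(g(N)H_j(N)\bigr)=0\ \text{ for }0\le j<m\quad\Longleftrightarrow\quad\langle g,\psi_j\rangle=0\ \text{ for }0\le j<m .
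\end{equation}
In that case $\E(g(N)H_m(N))$ is a non-zero multiple of $\langle g,\psi_m\rangle$. Let $\mathcal B_m$ be the set of measurable $g$ with $|g|\le1$ that satisfy \eqref{orth}. For $0<r\le1$ put
\[
P_rg(x)=\E g\bigl(\sqrt r\,x+\sqrt{1-r}\,N\bigr),\qquad M_{m,r}(x)=\sup_{g\in\mathcal B_m}|P_rg(x)| .
\]

The upper bounds rest on three lemmas.

\begin{lemma}\label{basis}
Let $0<r\le1$ and $\eta=\sqrt{r/(2-r)}$. Then
\begin{equation}\label{exact}
P_r\psi_j(x)=\pi^{-1/4}(2-r)^{-1/2}\eta^je^{-\eta^2x^2/2}\,h_j\bigl(\sqrt{1+\eta^2}\,x\bigr).
\end{equation}
For $0<u<1$ and $p=p(u)$,
\begin{equation}\label{point}
|P_r\psi_j(x)|\le C(j+1)^{1/4}r^{uj/2}e^{x^2/(2p)} .
\end{equation}
\end{lemma}

\textit{Proof of Lemma \ref{basis}.}
We have $\pi^{1/4}\sum_j\psi_j(x)z^j/\sqrt{j!}=\exp\{z^2/2-(x-\sqrt2z)^2/2\}$. The operator $P_r$ maps this function of $x$ to
\[
(2-r)^{-1/2}\exp\Bigl\{\frac{z^2}2-\frac{(\sqrt rx-\sqrt2z)^2}{2(2-r)}\Bigr\}
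=(2-r)^{-1/2}e^{-\eta^2x^2/2}\exp\Bigl\{\sqrt{1+\eta^2}\,x\,\eta z-\frac{\eta^2z^2}2\Bigr\}.
\]
Comparing coefficients gives \eqref{exact}.

Mehler's formula states that $\sum_jw^jh_j(x)^2=(1-w^2)^{-1/2}\exp\{wx^2/(1+w)\}$ for $0<w<1$. Keep only the $j$-th term and replace $w$ by $w(j+1)/(j+2)$. This yields
\begin{equation}\label{mehler}
|h_j(x)|\le C(j+1)^{1/4}w^{-j/2}\exp\Bigl\{\frac{wx^2}{2(1+w)}\Bigr\},\qquad0<w\le1 .
\end{equation}
Consequently,
\[
|P_r\psi_j(x)|\le C(j+1)^{1/4}\Bigl(\frac{\eta^2}w\Bigr)^{j/2}\exp\Bigl\{\frac{x^2}2\cdot\frac{w-\eta^2}{1+w}\Bigr\}.
\]
For any $p>1$, the choice $w=\min\{1,(1+p\eta^2)/(p-1)\}$ gives $(w-\eta^2)/(1+w)\le1/p$ and
\begin{equation}\label{ratio}
\frac{\eta^2}w=\max\Bigl\{\frac r{2-r},\ \Bigl(1+\frac2{(p-1)r}\Bigr)^{-1}\Bigr\}.
\end{equation}
The first entry is at most $r^u$. For $p=p(u)$, so is the second, because the weighted arithmetic--geometric mean inequality gives
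\[
1+\frac2{(p-1)r}=(1-u)\cdot\frac1{1-u}+u\cdot\frac{(1-u)^{1/u-1}}r\ge r^{-u}.
\]
This proves \eqref{point}. \hfill$\Box$

\begin{lemma}\label{smooth}
Let $0<u<1$ and $1\le p'<p(u)$. For all $m\ge1$, $s\ge0$ and $0<r\le e^{-s/m}$,
\[
\|M_{m,r}(N)\|_{p'}\le C(1+s)^3e^{-us/2}.
\]
\end{lemma}

\textit{Proof of Lemma \ref{smooth}.}
For $r\le r'$ we have $P_r=P_{r/r'}P_{r'}$, and $P_{r/r'}$ is a positive contraction on $L^{p'}(\varphi\,dx)$. We may therefore take $r=e^{-s/m}$. Since $M_{m,r}\le1$, we may also assume that $s$ is large. With $p=p(u)$ we have $\|e^{N^2/(2p)}\|_{p'}<\infty$, so it suffices to prove
\begin{equation}\label{goal}
|P_rg(x)|\le Cs^3e^{-us/2}e^{x^2/(2p)},\qquad g\in\mathcal B_m .
\end{equation}

Suppose first that $m\le s^2$. The density of $\sqrt rx+\sqrt{1-r}N$ is a Schwartz function, so its expansion in the $\psi_j$ converges in $L^1(dx)$. Its coefficients are $P_r\psi_j(x)$. By \eqref{orth} and \eqref{point},
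\[
|P_rg(x)|=\Bigl|\sum_{j\ge m}\langle g,\psi_j\rangle P_r\psi_j(x)\Bigr|
\le Ce^{x^2/(2p)}\sum_{j\ge m}(j+1)^{1/2}r^{uj/2}
\le Ce^{x^2/(2p)}\frac{\sqrt m\,e^{-us/2}}{(1-r^{u/2})^2}.
\]
As $\sqrt m\le s$ and $1-r^{u/2}\ge c/s$, this gives \eqref{goal}.

Now let $m>s^2$. Here we must avoid any factor that grows with $m$. The claim is trivial if $x^2>ps$, so assume $x^2\le ps$. Put $y=\sqrt rx$, $f(v)=g(y+v)e^{-v^2/2}$ and $\sigma^2=(1-r)/r$. Then $s\le m\sigma^2\le2s$ and
\[
P_rg(x)=r^{-1/2}\langle f,k\rangle,
\]
where $k$ is the $\mathcal N(0,\sigma^2)$ density. Write $g=\sum_{j\ge m}g_jh_j$, so that $\sum g_j^2\le1$. For $z=y+i\omega$ we have $\E(g(N)e^{zN})=e^{z^2/2}\sum_{j\ge m}g_jz^j/\sqrt{j!}$. The Fourier transform of $f$ therefore satisfies
\[
|\hat f(\omega)|^2=2\pi e^{-y^2}\bigl|\E\bigl(g(N)e^{zN}\bigr)\bigr|^2
\le2\pi e^{y^2}P\bigl(\mathrm{Poisson}(y^2+\omega^2)\ge m\bigr).
\]
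Since $y^2\le pm/s$ and $s$ is large, Chernoff's bound gives $|\hat f(\omega)|\le Ce^{-cm}$ for $\omega^2\le(1+u)m/2$.

Fix a smooth even cut-off $\chi$ that equals $1$ for $\omega^2\le u$ and $0$ for $\omega^2\ge(1+u)/2$. Split $k=k_1+k_2$ with $\hat k_1(\omega)=\chi(\omega/\sqrt m)\hat k(\omega)$. By Parseval's identity,
\[
|\langle f,k_1\rangle|\le C\sqrt m\,e^{-cm}\le Ce^{-s}.
\]
By scaling, $\int|k_2|$ equals the $L^1$ norm of the inverse Fourier transform of $(1-\chi(\omega))e^{-m\sigma^2\omega^2/2}$. This is at most a constant times the sum of the $L^2$ norms of that function and of its derivative, hence at most $Cse^{-us/2}$. Since $|f|\le1$, we obtain \eqref{goal}. \hfill$\Box$

\medskip

We use P\'olya's representation of a convex autocovariance function. With $a_j=\rho(j-1)-2\rho(j)+\rho(j+1)>0$, we have
\begin{equation}\label{polya}
\rho(k)=\sum_{j\ge1}a_j(j-k)_+,\qquad\text{and we may take}\qquad
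\xi_i=\sum_{j\ge1}\sqrt{a_j}\sum_{i-j<l\le i}Z_{j,l}
\end{equation}
for independent standard normal $Z_{j,l}$. The term $j=1$ is white noise, so $(\xi_1,\dots,\xi_n)$ has a density. In particular, the uncontaminated data almost surely have no ties.

\begin{lemma}\label{moment}
Let $0<u<1$ and $2\le p'<p(u)$. In every model, $\|\Gamma_n\|_{p'}\le C\ell^4n^{1-ub/2}$ for $n\ge2$.
\end{lemma}

\textit{Proof of Lemma \ref{moment}.}
Choose $x_l$ with $F(x_l)=l/n$ for $1\le l<n$, and put $g_l=1_{\{G\le x_l\}}-l/n\in\mathcal B_m$. Let $Y_i$ be the vector with coordinates $1_{\{i\le k\}}g_l(\xi_i)$, indexed by $(k,l)$, and let $|\cdot|$ be the maximum norm. By monotonicity, $\Gamma_n\le1+|\sum_{i\le n}Y_i|$.

Let $\mathcal F_K$ be generated by the $Z_{j,l}$ with $j\ge K$, and put $Y_i^K=\E(Y_i\mid\mathcal F_K)$. The variance of $\E(\xi_i\mid\mathcal F_K)$ is
\[
r(K)=\sum_{j\ge K}ja_j=\rho(K)+K\bigl(\rho(K-1)-\rho(K)\bigr)\le(1+D)K^{-D}\le(K/e)^{-b/m}.
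\]
Lemma \ref{smooth} with $s=b\max\{0,\log(K/e)\}$ gives, for $K\le2n$,
\begin{equation}\label{scale}
\bigl\|\,|Y_i^K|\,\bigr\|_{p'}\le\|M_{m,r(K)}(N)\|_{p'}\le C\ell^3K^{-ub/2}.
\end{equation}

For independent centred vectors $U_j$ with at most $n^2$ coordinates, symmetrization and Hoeffding's inequality give
\[
\E\Bigl|\sum_jU_j\Bigr|^{p'}\le C\ell^{p'/2}\E\Bigl(\sum_j|U_j|^2\Bigr)^{p'/2}.
\]
For $K<n$, split $\{1,\dots,n\}$ into at most $n/K$ consecutive blocks of length $2K$, the last one possibly shorter. Given $\mathcal F_{2K}$, the sums of $Y_i^K-Y_i^{2K}$ over the even-numbered blocks are independent and centred. The same holds for the odd-numbered blocks. Apply the last inequality conditionally, take expectations, and use Minkowski's inequality and \eqref{scale}. The result is
\[
\Bigl\|\,\Bigl|\sum_{i\le n}(Y_i^K-Y_i^{2K})\Bigr|\,\Bigr\|_{p'}\le C\ell^4\sqrt{nK}\,K^{-ub/2}.
\]
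Since $ub<1$, the sum of these bounds over the powers of two $K<n$ is at most $C\ell^4n^{1-ub/2}$. As $Y_i^1=Y_i$, only $\sum_iY_i^K$ remains, for the power of two $K\in[n,2n)$. It obeys the same bound by \eqref{scale}. \hfill$\Box$

\medskip

\textit{Proof of the upper bound in Theorem \ref{th1} and of Theorem \ref{th2}(c).}
Let $Y,Y'$ be independent with law $F$, and put $d_F(h)=P(Y<Y'\le Y+h)$ for $h\ge0$. The interval $[-2,2]$ has mass at least $3/4$. Dividing it into $\lceil4/h\rceil$ equal pieces and using the Cauchy--Schwarz inequality, we find
\[
d_F(h)=\tfrac12P(|Y-Y'|\le h)\ge c\min\{h,1\}.
\]
For intervals $I,I'\subset\{1,\dots,n\}$, two applications of the definition of $\Gamma_n$ give
\[
\sum_{i\in I}\sum_{j\in I'}1_{\{G(\xi_i)\le G(\xi_j)+h\}}
=|I|\sum_{j\in I'}F(G(\xi_j)+h)+O(n\Gamma_n)
=|I||I'|\bigl(\tfrac12+d_F(h)\bigr)+O(n\Gamma_n).
\]
Altering $\varepsilon n$ observations changes each $V_k$ by at most $2\varepsilon n^2$. With $k^*=\lfloor n\tau\rfloor$ we conclude that, uniformly in $k$,
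\[
V_k=-d_F(\Delta_n)\min\{k,k^*\}\bigl(n-\max\{k,k^*\}\bigr)+O(n\Gamma_n+\varepsilon n^2).
\]
In \eqref{T} at $k=k^*$, the main term cancels from the denominator and is at least $c\,d_F(\Delta_n)n^2$ in the numerator. Hence there is $c_0>0$, depending only on $q$ and $\tau$, such that for large $n$
\begin{equation}\label{implies}
T_n\le q\quad\Longrightarrow\quad\Gamma_n+\varepsilon n\ge c_0n\min\{\Delta_n,1\}.
\end{equation}
For $\varepsilon=0$, Markov's inequality and Lemma \ref{moment} bound the probability of this event by $C\ell^{4p'}n^{-p'(u-\kappa)b/2}$. Let $p'\uparrow p(u)$ and optimize over $u$. For $\kappa=0$ the same argument applies with $\varepsilon_0=c_0\min\{\Delta,1\}/2$. \hfill$\Box$

\medskip

The quantity \eqref{ratio} is at most $pr$ for every $p>1$. If the rank is restricted to $m\le m_0$, the proofs of Lemmas \ref{smooth} and \ref{moment} therefore work with $u=1$ and every $p'\ge2$, with constants depending on $m_0$. The error then decays faster than every power of $n$, as stated in the introduction.

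We turn to the lower bounds. It is convenient to let the transformation be random. A \emph{randomized model of rank $m$} is a finite mixture $Q(x,\cdot)=\sum_a\pi_a(x)\nu_a$ of continuous laws $\nu_a$, with measurable weights $\pi_a$, such that
\begin{itemize}
\item the law $F=\E Q(N,\cdot)$ is centred with finite variance;
\item the signed measure $\E(H_j(N)Q(N,\cdot))$ vanishes for $1\le j<m$ but not for $j=m$.
\end{itemize}
Given $\xi=(\xi_1,\dots,\xi_n)$ with autocovariances \eqref{rho}, the noise variables $Y_1,\dots,Y_n$ are independent with laws $Q(\xi_i,\cdot)$.

\begin{lemma}\label{purify}
For every randomized model of rank $m$ there are models $G_1,G_2,\dots$ with the same $F$ and $J_1,\dots,J_m$ such that, for every $n$ and every bounded Borel function $f$,
\[
\E f\bigl(G_l(\xi_1),\dots,G_l(\xi_n)\bigr)\longrightarrow\E f(Y_1,\dots,Y_n),\qquad l\to\infty .
\]
\end{lemma}

\textit{Proof of Lemma \ref{purify}.}
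We use the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}: for finitely many finite atomless signed measures $\mu_j$ and finitely many measurable $\pi_a\ge0$ with sum one, there is a measurable partition $(A_a)$ with $\mu_j(A_a)=\int\pi_a\,d\mu_j$ for all $j$ and $a$.

Apply it to $d\mu_j=H_j\varphi\,dx$, $0\le j\le m$, on each dyadic interval $I$ of length $2^{-l}$. Then apply it repeatedly with weights $(\frac12,\frac12)$ inside each $A_a$. This defines the binary digits of a function $U:A_a\to[0,1]$ which maps every $\mu_j$ to $\mu_j(A_a)$ times Lebesgue measure. On $A_a$, let $G_l$ be the quantile function of $\nu_a$ evaluated at $U$. Then, for Borel sets $B$,
\[
\int_I1_B(G_l(x))H_j(x)\varphi(x)\,dx=\int_IQ(x,B)H_j(x)\varphi(x)\,dx,\qquad0\le j\le m .
\]
Summing over $I$ shows that $F$ and $J_1,\dots,J_m$ are preserved.

The case $j=0$ shows that $1_B\circ G_l\to Q(\cdot,B)$ in the weak-$*$ topology of $L^\infty(\varphi\,dx)$. Tensor products of such functions converge weak-$*$ as well. Integrating them against the density $\Lambda$ of $\xi$ with respect to the standard Gaussian measure proves the claim for indicators of product sets. Finally, for every Borel set $B\subset\mathbb R^n$ and every $t>0$, each of the laws in question gives $B$ mass at most
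\[
tF^{\otimes n}(B)+\int_{\{\Lambda>t\}}\Lambda\,\varphi^{\otimes n}\,dx .
\]
Approximation in $F^{\otimes n}$-measure by finite unions of product sets extends the claim to all Borel sets, and hence to bounded $f$. \hfill$\Box$

\medskip

For a given contamination rule, the conditional probability of acceptance is a bounded Borel function of the noise. By Lemma \ref{purify}, it therefore suffices to prove our lower bounds for randomized models.

For $g\in\mathcal B_m$ with $\langle g,\psi_m\rangle\ne0$, an example of rank $m$ with any prescribed marginal $F$ is
\begin{equation}\label{tilted}
Q(x,dy)=\bigl\{1+g(x)(2F(y)-1)\bigr\}\,dF(y).
\end{equation}
It is a mixture of two laws with weights $(1\pm g)/2$. Here $J_m$ is a non-zero multiple of $F^2-F$, so the condition $\int J_m\,dF\ne0$ of \cite{B} holds. Taking $F$ normal and $g=t\psi_m$ with $t\downarrow0$ shows that level $\alpha$ over all models implies \eqref{level}.

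In a randomized model, changing one observation changes $W_k$ by at most $n$. The bounded differences inequality therefore shows that, given $\xi$,
\begin{equation}\label{mcd}
\max_k\bigl|V_k+\E(W_k\mid\xi)\bigr|\le n^{3/2}\ell\quad\text{with probability at least }1-2ne^{-2\ell^2}.
\end{equation}

To make the Wilcoxon test accept, we create a disturbance near the start of the sample. Fix $\delta\in(0,\tau_1)$ with $(1-\tau_1)(1-\delta/\tau_1)^{-3/2}<1$.

\begin{lemma}\label{accept}
Suppose that $V_k=A_n(1-k/n+o(1))$ uniformly in $\delta n\le k\le n$, with $A_n\ne0$. Then $T_n<\sqrt{3/\tau_1}$ for large $n$.
\end{lemma}

\textit{Proof of Lemma \ref{accept}.}
For $\delta n\le t\le k$ we have $V_t-\frac tkV_k=A_n(1-t/k+o(1))$. With $\lambda=k/n$, the squared denominator in \eqref{T} is thus at least $A_n^2\{\frac\lambda3(1-\delta/\lambda)^3+o(1)\}$. The ratio is at most $(1-\lambda)(1-\delta/\lambda)^{-3/2}\sqrt{3/\lambda}+o(1)$, and the main term decreases in $\lambda$. \hfill$\Box$

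\medskip

From now on $m\asymp\ell$. Put $\rho_n=\rho(n)$ and $\bar a=\rho(n-1)-\rho(n)\ge c/(n\ell)$. By \eqref{polya}, for $0\le k\le n$,
\begin{equation}\label{split}
\rho(k)=\rho_n+\bar a(n-k)+\sum_{j<n}a_j(j-k)_+ .
\end{equation}
We can therefore write $\xi_i=\sqrt{\rho_n}N+\zeta_i$ for $i\le n$, where $\zeta$ is a centred Gaussian vector independent of $N$. For $x\in\mathbb R$, let $P^x$ and $\E^x$ refer to the randomized model in which $\xi_i$ is replaced by
\[
\sqrt{\rho_n}\,x_i+\zeta_i,\qquad x_i=x+\ell^{-1/4}\Bigl(1-\frac i{\delta n}\Bigr)_+ .
\]

\begin{lemma}\label{change}
If $m\asymp\ell$, then $P(T_n\le q)\ge e^{-C\sqrt\ell}\int P^x(T_n\le q)^2\varphi(x)\,dx$.
\end{lemma}

\textit{Proof of Lemma \ref{change}.}
By \eqref{split}, $\zeta_i$ has an independent summand $\sqrt{\bar a}\sum_{i-n<l\le i}Z_l$ with independent standard normal $Z_l$. For $1\le i<n$, shift $Z_{i-n+1}$ by $z_i=\sqrt{\rho_n/\bar a}\,(x_i-x_{i+1})$. Since $x_n=x$, this adds $\sqrt{\rho_n}(x_i-x)$ to $\zeta_i$, and so turns $P(\,\cdot\mid N=x)$ into $P^x$. The likelihood ratio has second moment $\exp(\sum z_i^2)\le e^{C\sqrt\ell}$. By the Cauchy--Schwarz inequality, $P^x(T_n\le q)^2\le e^{C\sqrt\ell}P(T_n\le q\mid N=x)$. Now integrate over $x$. \hfill$\Box$

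\medskip

\textit{Proof of the lower bound in Theorem \ref{th1} for $\kappa>0$.}
We first choose the parameters so that \eqref{point} is nearly an equality. For $0<u<1$ put $r=(1-u)^{1/u}$ and $t=-\log r$. Choose $u$ such that
\begin{equation}\label{kappa}
\kappa=u-\frac1t\Bigl(u+\frac{ru^2}{2(1-u)}\Bigr).
\end{equation}
This is possible because the right-hand side is continuous, tends to $0$ as $u\to0$, and tends to $1$ as $u\to1$. Put
\[
p=p(u),\qquad m=\lfloor b\ell/t\rfloor,\qquad\eta^2=\frac r{2-r},\qquad w=\frac{\eta^2}{1-u},\qquad x^*=\frac{(1+w)\sqrt m}{\sqrt{w(1+\eta^2)}} .
\]
Then $w<1$, since $r<1-u$. Direct calculation gives $(w-\eta^2)/(1+w)=1/p$ and
\begin{equation}\label{cost}
\frac{(x^*)^2}{2p}=\frac{mu(1+w)}{2(1+\eta^2)}=\frac m2\Bigl(u+\frac{ru^2}{2(1-u)}\Bigr)=\frac b2(u-\kappa)\ell+O(1).
\end{equation}

The Plancherel--Rotach formula \cite[Theorem 8.22.9(b)]{Sz} implies the following. Uniformly for $\theta$ in compact subsets of $(0,\infty)$ and $z=\sqrt{4m+2}\cosh\theta$,
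\[
h_m(z)\asymp m^{-1/4}e^{\Psi_z(\theta)},\qquad\text{where}\quad\Psi_z(\theta')=\bigl(m+\tfrac12\bigr)\theta'+\frac{z^2}4(1-\tanh\theta').
\]
Write $w=e^{-2\theta_0}$. If $z=2\sqrt m\cosh\theta_0+O(1)$, then $\theta=\theta_0+O(m^{-1/2})$. Since $\Psi_z'(\theta)=0$ and $\Psi_z''=O(m)$, we get $\Psi_z(\theta)=\Psi_z(\theta_0)+O(1)$, that is,
\[
h_m(z)\asymp m^{-1/4}w^{-m/2}\exp\Bigl\{\frac{wz^2}{2(1+w)}\Bigr\}.
\]
We insert this in \eqref{exact}, noting that $\sqrt{1+\eta^2}\,x^*=2\sqrt m\cosh\theta_0$. As $\rho_n=r+O(1/\ell)$, replacing $r$ by $\rho_n$ changes each factor only by a bounded ratio. Also $(\eta^2/w)^{m/2}=r^{um/2}\asymp n^{-ub/2}$. Hence
\begin{equation}\label{sharp}
P_{\rho_n}\psi_m(x)\asymp\ell^{-1/4}n^{-ub/2}e^{x^2/(2p)},\qquad x^*\le x\le x^*+2 .
\end{equation}

We use the randomized model \eqref{tilted} with $g=\psi_m$ and the prescribed marginal $F$. All estimates below are uniform in $x\in[x^*,x^*+1]$. Put
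\[
v_i=n^{-ub/2}e^{x_i^2/(2p)},\qquad0\le i\le n .
\]
This sequence is non-increasing and equals $v_n$ for $i\ge\delta n$. From \eqref{cost} and the definition of $x_i$,
\begin{equation}\label{v}
v_n\ge cn^{-\kappa b/2},\qquad v_0/v_n\ge e^{c\ell^{1/4}},\qquad v_i\ge cv_0\ \text{ for }i\le n/\ell .
\end{equation}
By \eqref{sharp}, $\E^xg(\xi_i)\ge c\ell^{-1/4}v_i$ for all $i$.

For the second moments, let $r'=\rho(|i-j|)$ and $\varrho=\rho_n/r'\le1$. Conditioning on the common part of $\zeta_i$ and $\zeta_j$ gives
\[
\E^x\bigl(g(\xi_i)g(\xi_j)\bigr)=\E\bigl(P_{r'}g(x_i')\,P_{r'}g(x_j')\bigr),\qquad x_i'=\sqrt\varrho\,x_i+\sqrt{1-\varrho}\,N .
\]
Because $p>3$,
\[
\E e^{(x_i')^2/p}=\Bigl(1-\frac{2(1-\varrho)}p\Bigr)^{-1/2}\exp\Bigl\{\frac{\varrho x_i^2}{p-2+2\varrho}\Bigr\}\le\sqrt3\,e^{x_i^2/p}.
\]
From \eqref{point} and the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{second}
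\bigl|\E^x\bigl(g(\xi_i)g(\xi_j)\bigr)\bigr|\le C\sqrt\ell\,\Bigl(\frac n{1+|i-j|}\Bigr)^{ub}v_iv_j .
\end{equation}

Consider
\[
S=\sum_{i\le\delta n}g(\xi_i),\qquad R=\max_{k\le n}\Bigl|\sum_{\delta n<i\le k}g(\xi_i)\Bigr| .
\]
We have $\E^xS\ge c\ell^{-5/4}nv_0$ and $\E^xS^2\le C\sqrt\ell\,n^2v_0^2$. The Paley--Zygmund inequality gives
\[
P^x\bigl(S\ge c\ell^{-5/4}nv_0\bigr)\ge c\ell^{-3}.
\]
By \eqref{second}, the sum of $g(\xi_i)$ over an interval $I\subset(\delta n,n]$ has second moment at most $C\sqrt\ell\,nv_n^2|I|$. The dyadic argument of Rademacher and Menshov then gives $\E^xR^2\le C\ell^3n^2v_n^2$. Thus
\[
P^x\bigl(R>n\sqrt{v_0v_n}\bigr)\le C\ell^3v_n/v_0=o(\ell^{-3}).
\]
By \eqref{v} and $\kappa b<1$, it follows that with $P^x$-probability at least $c\ell^{-3}$,
\begin{equation}\label{dominate}
S>0\quad\text{and}\quad R+n\Delta_n+\sqrt n\,\ell=o(S).
\end{equation}

In the model \eqref{tilted}, integration gives $P(Y_i\le Y_j\mid\xi)=\frac12+\frac16(g(\xi_j)-g(\xi_i))$ for $i\neq j$. The conditional densities are bounded, so the level shift changes this probability by $O(\Delta_n)$. Therefore
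\[
-\E(W_k\mid\xi)=\frac n6\Bigl(\sum_{i\le k}g(\xi_i)-\frac kn\sum_{i\le n}g(\xi_i)\Bigr)+O(n^2\Delta_n).
\]
On the events \eqref{mcd} and \eqref{dominate}, this yields $V_k=\frac16nS(1-k/n+o(1))$ for $k\ge\delta n$. By Lemma \ref{accept}, $P^x(T_n\le q)\ge c\ell^{-3}$. Lemma \ref{change} and \eqref{cost} now give
\[
P(T_n\le q)\ge e^{-(x^*)^2/2-C\sqrt\ell}=n^{-(1-H)(u-\kappa)p(u)-o(1)}\ge n^{-(1-H)\gamma(\kappa)-o(1)},
\]
as required. \hfill$\Box$

\medskip

For shifts of constant height we use the fact that the rank condition leaves $G$ almost free beyond $\sqrt{2m}$.

\begin{lemma}\label{free}
Let $\theta>0$ be fixed, let $y\ge\sqrt{2m+1}$, and let $B\subset[y,\infty)$ be an interval of positive length. There is a bounded function $g_B$ that satisfies \eqref{orth}, has $\langle g_B,\psi_m\rangle>0$, and obeys
\[
\sup|g_B-1_B|\le Cm^2\exp\bigl\{m\theta-\tfrac12y^2\tanh\theta\bigr\}.
\]
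If $y=\sqrt{2\lambda m}$ with fixed $\lambda>1$, the left-hand side is at most $e^{-cm}$ for large $m$.
\end{lemma}

\textit{Proof of Lemma \ref{free}.}
Put $g_B=1_B-\sum_{j<m}\langle1_B,\psi_j\rangle\psi_j$. Then \eqref{orth} holds, and $\langle g_B,\psi_m\rangle=\int_B\psi_m>0$. Inequality \eqref{mehler} with $w=e^{-2\theta}$ gives
\[
|\psi_j(x)|\le C(j+1)^{1/4}\exp\{j\theta-\tfrac12x^2\tanh\theta\}.
\]
Integrate over $[y,\infty)$ and use $|\psi_j|\le1$. For the last assertion, take $\theta$ so small that $\lambda\tanh\theta>\theta$. \hfill$\Box$

\medskip

In the next two proofs $m=\lfloor b\ell\rfloor$, so that $\rho_n\to1/e$.

\medskip

\textit{Proof of the lower bound in Theorem \ref{th1} for $\kappa=0$.}
Fix $\lambda>1$ and put
\[
y=\sqrt{2\lambda m},\qquad y'=y+\ell^{1/4},\qquad B_-=[y,y'),\qquad B_+=[y',\infty).
\]
Let $\omega=e^{-cm}$ be the bound from Lemma \ref{free}, and define the weights
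\[
\pi_\pm=\frac{g_{B_\pm}+\omega}{1+4\omega},\qquad\pi_0=1-\pi_+-\pi_- .
\]
They are non-negative. Moreover, $\E\pi_+(N)=\E\pi_-(N)\le\omega$, and $\pi_\pm\ge1-4\omega$ on $B_\pm$. Let $\nu_0$ be uniform on $[-1,1]$ and let $\nu_\pm$ be uniform on $\pm[K,2K]$, where $K=1/(4\sqrt\omega)$. This defines a randomized model of rank $m$ with variance at most $\frac13+\frac12$.

Put $I_i=1_{\{\xi_i\ge y'\}}$. If $i\ne j$ and $\xi_i,\xi_j\ge y$, then $P(X_i\le X_j\mid\xi)=\frac12+\frac12(I_j-I_i)+O(\sqrt\omega)$. Hence
\begin{equation}\label{cond}
-\E(W_k\mid\xi)=\frac n2\Bigl(\sum_{i\le k}I_i-\frac kn\sum_{i\le n}I_i\Bigr)+O\bigl(n^2\sqrt\omega+n\,\#\{i:\xi_i<y\}\bigr).
\end{equation}
We work under $P^x$ with $y'\le\sqrt{\rho_n}\,x\le y'+1$. Then $P^x(\xi_i<y)\le e^{-\sqrt\ell/2}$, so the remainder in \eqref{cond} is $O_P(n^2/\ell)$. With $\Phi$ the standard normal distribution function,
\[
\E^xI_i=\Phi\Bigl(\frac{\sqrt{\rho_n}\,x_i-y'}{\sqrt{1-\rho_n}}\Bigr).
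\]
This is constant for $i\ge\delta n$, and $S=\sum_{i\le\delta n}(\E^xI_i-\E^xI_n)\ge cn\ell^{-1/4}$.

By Gebelein's inequality, $|\Cov(I_i,I_j)|$ is at most the correlation of $\zeta_i$ and $\zeta_j$, which is
\[
\frac{\rho(|i-j|)-\rho_n}{1-\rho_n}\le\frac C\ell\log\frac{1+n}{1+|i-j|}.
\]
Every partial sum of the $I_i$ thus has variance at most $Cn^2/\ell$. Using a grid of $\lceil\ell^{1/3}\rceil$ equally spaced values of $k$, we get
\[
\max_k\Bigl|\sum_{i\le k}(I_i-\E^xI_i)\Bigr|=O_P(n\ell^{-1/3})=o_P(S).
\]
Together with \eqref{mcd} and \eqref{cond}, this gives $V_k=\frac12nS(1-k/n+o_P(1))$ for $k\ge\delta n$. By Lemma \ref{accept}, $P^x(T_n\le q)\to1$ uniformly in these $x$. Lemma \ref{change} yields
\[
P(T_n\le q)\ge\exp\Bigl\{-\frac{(y'+1)^2}{2\rho_n}-C\sqrt\ell\Bigr\}=n^{-\lambda eb-o(1)} .
\]
Since $eb=(1-H)\gamma(0)$, letting $\lambda\downarrow1$ completes the proof of Theorem \ref{th1}. \hfill$\Box$

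\medskip

\textit{Proof of Theorem \ref{th2}(a) and (b).}
Let $B=[y,\infty)$ with $y\ge\sqrt{2m+1}$, and suppose that $\sup|g_B-1_B|\le\omega$. Put
\[
\pi=\frac{g_B+\omega}{1+2\omega},\qquad\nu=\mathcal N\Bigl(0,\frac1{2\omega}\Bigr),\qquad Q(x,\cdot)=\pi(x)\nu+(1-\pi(x))\,\mathcal N\bigl(0,\tfrac12\bigr).
\]
Since $0\le\pi\le1$ and $\E\pi(N)\le\omega$, this is a randomized model of rank $m$ with variance at most one. On $B$ we have $\pi\ge1-2\omega$.

For (a), take $y=\sqrt{2\lambda m}$ with $\lambda>1$, and $\omega=e^{-cm}$. If $\xi_i\ge y$, the conditional law of $X_i$ is within total variation distance $2\omega+\Delta\sqrt\omega$ of $\nu$. Given $(N,\xi)$, couple each $X_i$ maximally with a variable $X_i'\sim\nu$, independently over $i$. Then $X'$ has law $\nu^{\otimes n}$ and is independent of $N$. Let $\tilde X=X'$ if $X$ and $X'$ differ in at most $\varepsilon n$ coordinates, and let $\tilde X=X$ otherwise. The conditional law of $\tilde X$ given $X$ is an admissible contamination rule.

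Consider the event $A=\{\sqrt{\rho_n}N\ge y+\ell^{1/4}\}$. We have
\[
P(X_i\ne X_i'\mid A)\le e^{-\sqrt\ell/2}+2\omega+\Delta\sqrt\omega\longrightarrow0,
\]
so $P(\tilde X=X'\mid A)\to1$ by Markov's inequality. From \eqref{level},
\[
\E\bigl(1-\phi_n(\tilde X)\bigr)\ge(1-\alpha-o(1))P(A)=n^{-\lambda eb-o(1)} .
\]
Letting $\lambda\downarrow1$ proves (a).

For (b), take $y=\sqrt{6\ell}$. Since $m\le\ell$ and $3\tanh1>2.28$, Lemma \ref{free} with $\theta=1$ allows $\omega=n^{-5/4}$. Let $A=\{\sqrt{\rho_n}N\ge y+0.8\sqrt{2\ell}\}$. Because $1-1/e<0.64$,
\[
P\bigl(\min_i\xi_i<y\bigm|A\bigr)\le n\exp\{-0.64\,\ell/(1-\rho_n)\}\longrightarrow0 .
\]
The law of $X$ given $A$ is therefore within total variation distance $o(1)+2n\omega+\Delta\sqrt{n\omega}=o(1)$ of $\nu^{\otimes n}$. Hence
\[
\E\bigl(1-\phi_n(X)\bigr)\ge(1-\alpha-o(1))P(A)=n^{-e(\sqrt3+0.8)^2-o(1)} .
\]
As $e(\sqrt3+0.8)^2<17.5$, part (b) follows. \hfill$\Box$

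\medskip

\textit{Proof of Corollary \ref{cor}.}
The upper bound for the probability follows from Lemma \ref{moment} and Markov's inequality. The lower bound follows from Theorem \ref{th1} and \eqref{implies}, with $\varepsilon=0$ and $\Delta>1/c_0$.

For $p\le3$, the moment bound follows from Lemma \ref{moment} with $p'=3$ and $u\uparrow1$. For $p>3$, the first assertion gives
\[
\sup\|\Gamma_n\|_p\ge n^{1-(1-H)(\kappa+\gamma(\kappa)/p)-o(1)}.
\]
Since $\gamma(\kappa)/(1-\kappa)\to3$, we have $\kappa+\gamma(\kappa)/p<1$ for $\kappa$ close to $1$. The exponent then exceeds $H$. \hfill$\Box$

\end{document}
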